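# Sharp Bit–Accuracy Trade-offs for Distributed Estimation over Aggregation Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean estimation by $n$ workers that each hold a $p$-dimensional Gaussian sample and reach a server through a tree. Every worker combines its sample with its children's messages and sends $b$ bits per coordinate, in expectation, to its parent. On a star, constant $b$ is known to preserve a constant fraction of the Fisher information. We determine what happens when the tree is deep. On paths and complete trees of height $H$, the best fraction is $(1+o(1))\min\{1,2b/\log_2H\}$, in every dimension and over all one-pass protocols. For growing $b$, this gives the local minimax risk with its exact constant. For arbitrary trees, a combinatorial parameter that we call merge depth determines when bounded precision suffices and how many bits full efficiency requires. In particular, no tree of bounded fan-in gives a linear speedup at fixed precision.

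## I. Introduction

Averaging noisy vectors held by many machines is a basic step in distributed training, federated learning and sensor fusion. Large systems often compute the average inside the network, by passing partial sums along a ring or up a tree. When links are narrow, a contribution may be compressed many times before it reaches the server. This paper asks how much statistical accuracy must be lost as a result.

The question is well understood when every message reaches the server directly [1]–[5]. In the Gaussian location model, a constant number of bits per coordinate then recovers the centralized rate up to a constant factor. The corresponding lower bounds apply to trees, but they do not improve with depth. General networks have been treated through cut-set bounds [6] and strong data processing inequalities [7]. The latter capture loss over many hops when the channels are noisy, whereas our links are noiseless.

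Successive recompression has been studied in source coding. Draper and Wornell [8] give schemes for trees, and Cuff, Su and El Gamal [9] bound the rates of a two-hop cascade. Yang, Grover and Kar [10] show that the distortions introduced at different nodes add up. They derive a lower bound that is tight for a fixed tree as the distortion tends to zero. Estimation with many workers concerns a different regime, in which the relative distortion is fixed and the depth grows. Here one cannot charge a loss to every hop, since a worker can forward a message, or add lattice points, without error.

The closest lower bound in this regime is for the path, where a protocol is a streaming algorithm. Braverman, Garg and Woodruff [11] prove that computing the majority of $n$ fair coins needs $\Omega(\log n)$ bits of memory, together with direct-sum versions; see also [12]. For branching trees, Kanoria and Montanari [13] and Jain, Koehler, Liu and Mossel [14] show that finite alphabets weaken inference about a single bit. These results do not cover joint quantization of many coordinates. To our knowledge, the optimal rate on a deep balanced tree was unknown even up to constants.

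We determine this rate. On paths and complete trees of height $H$, the optimal effective sample size is
$$(1+o(1))\,n\,\min\Big\{1,\frac{2b}{\log_2H}\Big\}.$$
At fixed precision, a path therefore loses a factor of order $\log n$, and a binary tree a factor of order $\log\log n$. No other tree of bounded fan-in does asymptotically better than the binary tree. These conclusions follow from nonasymptotic bounds that hold for every tree. Our main contribution is the lower bound, which rests on an inequality between the entropy of one message and the growth of Fisher information at all scales below it.

**Notation.** Norms are Euclidean unless marked otherwise. Shannon entropy $\mathrm{Ent}$ and mutual information $I$ are in nats. We write $|M|$ for the length of a binary string $M$.

**Paper Organization.** Section II defines the model and Section III presents the algorithm. Section IV states and proves the bounds for general trees. Section V derives the sharp rates, and Section VI concludes. The lemmas are proved in the appendices.

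## II. Problem Formulation

The root of a tree is a server without data, and its other $n$ vertices are workers. Let $T_v$ be the set of workers in the subtree of $v$, and let $n_v=|T_v|$. Worker $v$ observes $X_v\sim\mathcal N(\theta,I_p)$, independently of the others.

In a *protocol*, each worker sends its parent one binary string
$$M_v=f_v\big(X_v,\ (M_c)_{c\text{ child of }v},\ \omega\big).$$
The maps $f_v$ are arbitrary and measurable. The variable $\omega$ is independent of the data and contains all shared and private randomness. For each value of $\omega$, the possible messages of $v$ form a prefix-free set. The server sees $Y$, which consists of $\omega$ and the messages of its children. The protocol has *rate $b$ at $\theta$* if $\mathbb E_\theta|M_v|\le bp$ for all $v$. Fixed-length messages of at most $bp$ bits are a special case.

Let $S=\sum_vX_v$. The score of $Y$ is $\mathbb E_\theta[S-n\theta\mid Y]$, so the best attainable fraction of the trace of the Fisher information is
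$$\mathrm{Eff}(b)=\sup\ \frac1{np}\,\mathbb E_0\big\|\mathbb E_0[S\mid Y]\big\|^2, \tag{1}$$
where the supremum is over protocols of rate $b$ at $0$. By translation, the value is the same at every $\theta$. Equivalently, $1-\mathrm{Eff}(b)$ is the least relative squared error with which the server can compute $S$.

Let $\mathrm{Risk}(b,r)$ be the minimax value of $\mathbb E_\theta\|\hat\theta(Y)-\theta\|^2$ over $\|\theta\|_\infty\le r$, for protocols of rate $b$ throughout this cube. The multivariate van Trees inequality [15] bounds the Bayes risk below by $p^2$ divided by the sum of the traces of the prior information and the mean Fisher information. The product cosine-squared prior on the cube has information $\pi^2/r^2$ per coordinate. Hence, as in [4],
$$\mathrm{Risk}(b,r)\ge\frac{p}{n\,\mathrm{Eff}(b)+\pi^2/r^2}. \tag{2}$$

Height alone does not determine these quantities, because a worker may ignore its sample and act as a relay. For a set $U$ of workers, call a worker $v$ *$U$-active* if $v\in U$ or if at least two children of $v$ have subtrees that meet $U$. The *merge depth* of $u\in U$ is the number of $U$-active workers on the path from $u$ to the server, including $u$. Define
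$$N(h)=\max\{|U|:\ \text{every }u\in U\text{ has merge depth at most }h\}. \tag{3}$$
Deleting elements of $U$ cannot increase the merge depth of those that remain.

## III. WQA Algorithm

Windowed Quantized Aggregation (WQA) assigns each coordinate to a window of workers. It uses high precision while the window is being summed, and low precision to deliver the result.

Fix $h\ge1$ and a set $U$ attaining $m=N(h)$. The other parameters are a window size $\ell\in\{1,\dots,m\}$, numbers $q,\eta\in(0,1]$, and $r\ge0$. Put
$$m_v=|U\cap T_v|,\qquad \mu_v=\min\{m_v,\ell\}.$$
List $U$ in a post-order of the tree that, at each vertex, first visits a child maximizing $m_c$. Each set $U\cap T_v$ is consecutive in this list.

For each coordinate, the shared randomness independently selects a window $W$. With probability $1-q$ it is empty. Otherwise it consists of $\ell$ cyclically consecutive elements of $U$, with a uniformly random start.

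Let $Q_\Delta(y)$ round $y$ at random to one of its two neighbors in $\Delta\mathbb Z$, so that the result has mean $y$. Its variance is at most $\Delta^2/4$; see [16] or [17, Example 1].

**Algorithm 1: WQA at worker $v$, for coordinate $j$**

1. If $W\cap T_v=\emptyset$, stay silent.
2. Otherwise, use *fine* mode if the last element of $U\cap T_v$ lies in $W$, and *coarse* mode if it does not.
3. Take as inputs the values sent by non-silent children, and $X_{v,j}$ if $v\in W$.
4. If there is only one input and it comes from a child in the same mode, forward its codeword.
5. Otherwise send $Q_{\Delta_v}$ of the sum of the inputs, where $\Delta_v^2=\eta\mu_v/h$ in fine mode and $\Delta_v^2=\eta\mu_v$ in coarse mode.

The server adds the values it receives and divides by $q\ell$ to obtain $\hat\theta_j$.

A value $K\Delta_v$ is sent with a Rice code. The codeword contains the sign of $K$, the lowest $\lceil\log_2s\rceil$ bits of $|K|$, and the remaining quotient in unary. We take $s^2=h(3+\ell r^2)/\eta$ in fine mode and $s^2=(3+\ell r^2)/\eta$ in coarse mode. Modes, step sizes and codes are determined by $W$, so every receiver can decode.

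*Remark 1.* Unbiased rounding, coordinate sampling and variable-length coding are standard tools [16]–[18]. The windows and the two modes allow every coordinate to be estimated even when each link can afford high precision for only a small fraction of them.

## IV. Efficiency Analysis

The lower bound uses only the following property of the data.

**Assumption 1.** The $X_v$ are independent, and $\xi_v=\xi_v(X_v)\in\mathbb R^p$ are centered vectors with $\mathbb E e^{\langle y,\xi_v\rangle}\le e^{\|y\|^2/2}$ for all $y\in\mathbb R^p$.

This implies $\mathbb E\|\xi_v\|^2\le p$. It holds with $\xi_v=X_v$ in the Gaussian model at $\theta=0$.

**Theorem 1.** *Suppose Assumption 1 holds. Let $0<\eta\le1/2$ and $\eta^3h>36$, and set*
$$\kappa=\min\Big\{1,\ \frac{2(b+\eta)}{\log_2(\eta^3h/36)}\Big\}.$$
*On every tree and in every dimension, any protocol with $\mathbb E|M_v|\le bp$ for all $v$ satisfies*
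$$\frac1{np}\,\mathbb E\Big\|\mathbb E\Big[\sum_v\xi_v\,\Big|\,Y\Big]\Big\|^2\le\kappa+(1-\kappa)\Big(\frac{N(h)}n+2\eta\Big). \tag{4}$$
*In particular, the right side bounds $\mathrm{Eff}(b)$.*

**Theorem 2.** *Let the $X_v$ be independent, with common mean $\theta$ and coordinate variances equal to $1$. The WQA estimate is unbiased, and*
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{(1+2\eta)p}{q\ell}+\Big(\frac1q-1\Big)\|\theta\|^2. \tag{5}$$
*If $\|\theta\|_\infty\le r$, then every worker satisfies*
$$\mathbb E|M_v|\le pq\Big(\frac{\ell}{2m}\log_2h+\frac12\log_2\frac{3+\ell r^2}{\eta}+4\Big). \tag{6}$$
*Consequently, for all $b>0$, $h\ge1$ and $\eta\in(0,1]$,*
$$\mathrm{Eff}(b)\ge\frac{N(h)}{(1+2\eta)n}\,\min\Big\{1,\frac{2b}{\log_2(768h/\eta)}\Big\}. \tag{7}$$

Thus about $\frac12\log_2h$ bits per coordinate suffice to use $N(h)$ samples fully. The remaining samples can contribute only about a fraction $2b/\log_2h$ of their information.

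### A. Proof of Theorem 1

We view the protocol as a process in time. Number the workers $1,\dots,n$ in a post-order that, at each vertex, first visits a child with the largest subtree. Give the server the number $n+1$. Then $T_v=\{v-n_v+1,\dots,v\}$. Define
$$S_v=\sum_{u\in T_v}\xi_u,\qquad Z_v=\mathbb E[S_v\mid M_v,\omega].$$
For $0\le t\le n$, let $A(t)$ be the set of workers $u\le t$ whose parent exceeds $t$. Their subtrees partition $\{1,\dots,t\}$. Put
$$J(t)=\frac1p\sum_{u\in A(t)}\mathbb E\|Z_u\|^2 .$$

Given $\omega$, the vectors $Z_u$ of disjoint subtrees are independent and centered. Hence the left side of (4) is $J(n)/n$. Moreover,
$$Z_v=\mathbb E\Big[\xi_v+\sum_{c\text{ child of }v}Z_c\ \Big|\ M_v,\omega\Big],$$
which is the projection identity behind distortion accumulation in [10]. Jensen's inequality gives
$$J(0)=0,\qquad J(t)-J(t-1)\le1. \tag{8}$$

The next lemma shows that a short message at $v$ prevents $J$ from growing quickly at all scales before time $v$.

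**Lemma 1.** *Let $\lambda_1=\lambda\in(0,1/2]$ and $\lambda_{x+1}=\lambda_x-\lambda_x^2$. With $b_v=\mathbb E|M_v|/p$,*
$$\sum_{x=1}^{n_v}\lambda_x^2\big(J(v)-J(v-x)\big)+\frac{2\lambda_{n_v+1}}p\,\mathbb E\|Z_v\|^2\le2b_v\ln2. \tag{9}$$
*For all integers $x\ge1$ and $k\ge0$, the weights satisfy*
$$x\lambda_x\le1,\qquad\sum_{y\ge x}\lambda_y^2=\lambda_x,\qquad\sum_{y=1}^ky\lambda_y^2\ge\ln(1+\lambda k)-\tfrac32. \tag{10}$$

*Proof.* See Appendix A.

If $\kappa=1$, then (4) follows from (8). Assume $\kappa<1$, and put
$$\delta=\frac4{\eta^2h}<1,\qquad\gamma=\eta\delta.$$
Call a worker $v$ *large* if $\delta n_v\ge1$.

**Lemma 2.** *For every large $v$ there is an integer $x_v\in[\delta n_v,n_v]$ such that $J(v)-J(v-x_v)\le\kappa x_v$.*

*Proof.* See Appendix B.

It remains to show that these intervals of slow growth cover most of the time. Let each worker $u$ *mark* the last $\lfloor\gamma n_u\rfloor$ workers of $T_u$, and let $B$ be the set of marked workers.

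**Lemma 3.** $n-|B|\le N(h)+\eta n$.

*Proof.* See Appendix C.

Walk backward from time $n$ to time $0$. From a large worker $v$, jump to $v-x_v$. From any other worker, move back by one. Let $L$ be the total length of the jumps. By Lemma 2 and (8),
$$J(n)\le\kappa L+(n-L)=\kappa n+(1-\kappa)(n-L). \tag{11}$$

Any worker $u$ that marks a nonempty set is large. It therefore lies in a jump block $\{v-x_v+1,\dots,v\}\subseteq T_v$. It marks at most $\gamma n_u\le\eta\delta n_v\le\eta x_v$ consecutive workers, ending at $u$. Extending each block to the left by $\lfloor\eta x_v\rfloor$ thus covers $B$, so $|B|\le(1+\eta)L\le L+\eta n$. Lemma 3 now gives $n-L\le N(h)+2\eta n$. Substituting in (11) proves the theorem. ∎

### B. Proof of Theorem 2

We return to the ordering of Section III. Fix a coordinate $j$ and condition on a nonempty window $W$. Say that a worker *rounds* if it executes step 5.

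**Lemma 4.** *For every vertex $v$, including the server, the sum of $\Delta_u^2$ over the workers $u\in T_v$ that round is at most $6\eta\mu_v$.*

*Proof.* See Appendix D.

The value sent by $v$ is $\sum_{u\in W\cap T_v}X_{u,j}$ plus the rounding errors made in $T_v$. Each error is centered given the samples and the earlier errors. By Lemma 4, the errors add at most $\frac32\eta\mu_v$ to the variance. The server's total therefore has mean $\ell\theta_j$ and variance at most $(1+2\eta)\ell$. Since $W$ is nonempty with probability $q$, we obtain unbiasedness and (5).

Because $|W\cap T_v|\le\mu_v\le\ell$, a rounded value $K\Delta_v$ has second moment at most $\mu_v(3+\ell r^2)$. Thus $\mathbb E|K|\le s$ in either mode, and the expected codeword length is at most $\log_2s+4$. A forwarded codeword keeps its mode and obeys the same bound. A worker is non-silent with probability at most $q$, and in fine mode with probability at most $q\ell/m$. This proves (6).

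Finally, take $\theta=0$, $r=0$, $\ell=m$ and $q=\min\{1,2b/\log_2(768h/\eta)\}$. By (6), the rate is at most $b$. The rounding errors are orthogonal to the samples, so $\mathbb E\langle S,\hat\theta\rangle=p$. Cauchy–Schwarz and (5) give
$$\mathbb E\|\mathbb E[S\mid Y]\|^2\ge\frac{p^2}{\mathbb E\|\hat\theta\|^2}\ge\frac{pqm}{1+2\eta},$$
which is (7). ∎

### C. Extension to other models and unequal budgets

After rescaling, Theorem 1 bounds the trace of the Fisher information in any regular parametric model with a sub-Gaussian score. Both theorems also apply, with unchanged constants, to estimating a sum of independent uniform vectors in $\{-1,1\}^p$.

On a path, the lower bound survives an arbitrary allocation of bits among the links. This matters for ring all-reduce, where each block of coordinates follows its own rotation of a path and the load is averaged over hops.

**Theorem 3.** *On a path, under Assumption 1, let a protocol attain $\mathbb E\|\mathbb E[\sum_v\xi_v\mid Y]\|^2=pJ_*>0$. Then*
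$$\sum_v\mathbb E|M_v|\ge\frac{pJ_*}2\,(\log_2J_*-5).$$

*Proof.* Here $n_v=v$, $J(v)=\mathbb E\|Z_v\|^2/p$ and $J(n)=J_*$. Set $J(t)=0$ for $t<0$. By (10), the second term of (9) covers the terms with $x>v$, so
$$\sum_{x\ge1}\lambda_x^2\big(J(v)-J(v-x)\big)\le2b_v\ln2 .$$
Sum over $v$. By (8), the coefficient of $\lambda_x^2$ becomes
$$\sum_{t=n-x+1}^nJ(t)\ge\max\{0,\ x(J_*-x)\}.$$
Keep the terms with $x\le k=\lfloor J_*\rfloor$ and take $\lambda=1/2$. Then (10) gives
$$2\ln2\sum_vb_v\ge J_*\big(\ln(1+k/2)-\tfrac32\big)-k\ge J_*\big(\ln(J_*/2)-\tfrac52\big).$$
The claim follows because $1+5/(2\ln2)<5$. ∎

Running WQA on the workers nearest the server matches this bound to first order as $J_*\to\infty$.

## V. Optimal Quantization Level and Sharp Rates

Say that a sequence of trees has *depth scale* $H\to\infty$ if
$$N(H)=(1-o(1))n,\qquad N(H^{1-\varepsilon})=o(n/\log H)\quad\text{for each fixed }\varepsilon\in(0,1).$$

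*Example 1.* A path has $N(h)=\min\{n,\lfloor h\rfloor\}$, so it has depth scale $n$.

*Example 2.* Suppose every vertex has at most $d\ge2$ children. Contracting the inactive workers shows that
$$N(h)\le d+d^2+\dots+d^{\lfloor h\rfloor}\le2d^h. \tag{12}$$
Hence a complete $d$-ary tree of height $H$ has depth scale $H$.

**Theorem 4.** *Consider trees of depth scale $H$, and let $b$ be bounded away from zero. Put $\varphi=\min\{1,2b/\log_2H\}$. Uniformly in $p$,*
$$\mathrm{Eff}(b)=(1+o(1))\,\varphi.$$
*If in addition $\rho=n\varphi r^2\to\infty$ and $\log\rho=o(b)$, then*
$$\mathrm{Risk}(b,r)=(1+o(1))\,\frac pn\,\max\Big\{1,\frac{\log_2H}{2b}\Big\}.$$

*Proof.* Fix $\varepsilon\in(0,1/4)$, and apply Theorem 1 with $h=H^{1-\varepsilon}$ and $\eta=H^{-\varepsilon}$. Then $N(h)/n+2\eta=o(\varphi)$ and $\kappa\le(1+o(1))\varphi/(1-4\varepsilon)$. Since $\varepsilon$ is arbitrary, $\mathrm{Eff}(b)\le(1+o(1))\varphi$. The reverse inequality is (7) with $h=H$ and $\eta=1/\log_2H$.

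The lower bound on the risk follows from (2) and $\rho\to\infty$. For the upper bound, run WQA with $h=H$, $q=1$, $\eta=1/\rho$ and
$$\ell=\Big\lfloor m\min\Big\{1,\frac{2(b-5-\log_2\rho)}{\log_2H}\Big\}\Big\rfloor .$$
Since $\ell r^2\le\rho$, inequality (6) shows that the rate is at most $b$. The definition of depth scale forces $n>\sqrt H$ eventually. Hence $n\varphi\to\infty$ and $\ell=(1-o(1))n\varphi$. Now apply (5). ∎

The condition $\rho\to\infty$ makes the parameter set wider than the estimation error. Some upper limit on $\rho$ is also needed, since a server with one child receives only $bp$ bits in expectation.

Theorem 4 shows that it is optimal to use $H^{1/2+o(1)}$ quantization levels on a fraction $\varphi$ of the coordinates at each link. Spreading the bits evenly can be much worse. If every hop retains a fraction $1-4^{-b}$ of the information, as an ideal Gaussian quantizer does, the efficiency on a path is at most $4^b/n$. For fixed $b$, the optimum is $(2+o(1))b/\log_2n$. In source-coding terms, computing the sum with a fixed relative distortion $D\in(0,1)$ requires exactly $(1+o(1))\frac{1-D}2\log_2H$ bits per coordinate on the busiest link.

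The next statements make no regularity assumption on the trees.

**Corollary 1.** *For any sequence of trees, the following hold.*

1. *There is a constant $b$ with $\liminf\mathrm{Eff}(b)>0$ if and only if there is a constant $h$ with $\liminf N(h)/n>0$.*
2. *Let $b\to\infty$ and fix $\varepsilon\in(0,1)$. If $N(4^{(1-\varepsilon)b})/n\to1$, then $\mathrm{Eff}(b)\to1$. Conversely, if $\mathrm{Eff}(b)\to1$, then $N(4^{(1+\varepsilon)b})/n\to1$.*
3. *Suppose every vertex has at most $d\ge2$ children, $\log_dn\to\infty$, and $b$ is bounded away from zero. Then*
$$\mathrm{Eff}(b)\le(1+o(1))\min\Big\{1,\frac{2b}{\log_2\log_dn}\Big\},$$
*and complete $d$-ary trees attain this bound.*

*Proof.* For part 1, sufficiency follows from (7). Conversely, suppose $\mathrm{Eff}(b)\ge c$. Take $\eta=c/8$ and a constant $h$ large enough that $\kappa\le c/4$. Then (4) gives $N(h)/n\ge c/2$.

For part 2, take $\eta=1/b$. The first implication follows from (7). For the second, take $h=4^{(1+\varepsilon)b}$. Then $\kappa\to1/(1+\varepsilon)$, and (4) gives
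$$1-\mathrm{Eff}(b)\ge(1-\kappa)\big(1-N(h)/n-2\eta\big).$$

For part 3, take $h=\frac12\log_dn$, so that $N(h)\le2\sqrt n$ by (12). Apply (4) with $\eta=(\log_2h)^{-2}$. Attainment follows from Theorem 4. ∎

*Remark 2.* For large $p$, the risk bound can also be attained with a hard limit on message length. With the other parameters fixed, the $p$ codeword lengths on a link are independent and have uniformly bounded variance. By Chebyshev's inequality, the probability that any link exceeds (6) by a factor $1+\eta$ tends to zero as $p\to\infty$. On that event the workers pass up an abort flag and the server outputs $0$. This adds $o(p)$ to the risk.

## VI. Conclusion

We found the first-order trade-off between bits and Fisher information for one-pass aggregation on paths and complete trees. For general trees, merge depth determines both when bounded precision gives a linear speedup and the precision required for full efficiency. The lower bounds allow arbitrary vector quantizers, shared randomness and variable-length codes.

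Our argument uses the independence of later samples from earlier messages, so it does not cover protocols that communicate repeatedly in both directions. Whether such interaction can remove the $\log\log n$ factor in high dimension remains open. We also do not determine the optimum under hard length limits when $p$ is small.

## Appendix A: Proof of Lemma 1

As in [11], we sum the information that one message carries about each earlier sample, conditioned on the past. Bounding this information through a predicted drift is familiar from enlargement of filtrations [19]. We choose weights for which all unknown correlations cancel.

Fix $v$, and write $D(x)=J(v)-J(v-x)$. For $1\le x\le n_v$, define
$$P_x=\sum_{u\in A(v-x)\cap T_v}Z_u,\qquad G_x=Z_v-P_x,\qquad a_x=\frac1p\,\mathbb E\Big\langle Z_v,\sum_{u=v-x+1}^v\xi_u\Big\rangle,$$
and set $a_0=0$.

No worker outside $T_v$ has its parent in $T_v$. Hence $A(t)\setminus T_v$ is the same set for all $v-n_v\le t\le v$, and
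$$pD(x)=\mathbb E\|Z_v\|^2-\mathbb E\|P_x\|^2 .$$

Consider $\omega$, the messages of $A(v-x)\cap T_v$, and the samples $X_{v-x+1},\dots,X_v$. Together they determine $M_v$. By independence, the conditional expectation of $S_v$ given these variables is $P_x+\sum_{u=v-x+1}^v\xi_u$. Therefore
$$\mathbb E\|Z_v\|^2=\mathbb E\langle Z_v,S_v\rangle=\mathbb E\langle Z_v,P_x\rangle+pa_x .$$
Combining the last two displays gives
$$\mathbb E\|G_x\|^2=p\,\big(2a_x-D(x)\big). \tag{13}$$

Let $\mathcal F_t=\sigma(\omega,X_1,\dots,X_t)$, and put $t=v-x$. The vector $P_x$ is $\mathcal F_t$-measurable and $X_{t+1}$ is independent of $\mathcal F_t$. Thus
$$\mathbb E\langle G_x,\xi_{t+1}\rangle=p\,(a_x-a_{x-1}). \tag{14}$$

By the Gibbs variational inequality and Assumption 1, every law $\nu$ for $X_{t+1}$ and every $y\in\mathbb R^p$ satisfy
$$\mathrm{KL}\big(\nu\,\|\,\mathrm{Law}(X_{t+1})\big)\ge\mathbb E_\nu\langle y,\xi_{t+1}\rangle-\tfrac12\|y\|^2 .$$
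Apply this to the conditional law given $(\mathcal F_t,M_v)$, with $y=\lambda_xG_x$. This vector is determined by the conditioning. Taking expectations and using (13) and (14),
$$\frac1p\,I(M_v;X_{t+1}\mid\mathcal F_t)\ge\lambda_x(a_x-a_{x-1})-\lambda_x^2a_x+\frac12\lambda_x^2D(x).$$

Sum over $1\le x\le n_v$. By the chain rule and Kraft's inequality, the left sides total at most $\mathrm{Ent}(M_v\mid\omega)/p\le b_v\ln2$. Since $\lambda_x-\lambda_x^2=\lambda_{x+1}$, the terms containing $a$ telescope:
$$\sum_{x=1}^{n_v}(\lambda_{x+1}a_x-\lambda_xa_{x-1})=\lambda_{n_v+1}a_{n_v}=\frac{\lambda_{n_v+1}}p\,\mathbb E\|Z_v\|^2 .$$
This proves (9).

For (10), note that $1/\lambda_{x+1}\ge1/\lambda_x+1$. Hence $\lambda_x\le1/(x-1+1/\lambda)\le1/x$. The second assertion follows by telescoping. Since $-\ln(1-z)\le z+z^2$ on $[0,1/2]$,
$$\sum_{y=1}^k\lambda_y\ge\ln\frac{\lambda}{\lambda_{k+1}}-\lambda\ge\ln(1+\lambda k)-\frac12 .$$
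Finally, $\sum_{y=1}^ky\lambda_y^2=\sum_{y=1}^k\lambda_y-k\lambda_{k+1}$ and $k\lambda_{k+1}\le1$. ∎

## Appendix B: Proof of Lemma 2

Let $x_0=\lceil\delta n_v\rceil$, so that $x_0\le\min\{n_v,2\delta n_v\}$. Suppose that $D(x)>\kappa x$ for every integer $x\in[x_0,n_v]$. For $x<x_0$, inequality (8) gives
$$D(x)\ge D(x_0)-(x_0-x)>\kappa x-x_0 .$$
Thus $D(x)>\kappa x-x_0$ for all $1\le x\le n_v$.

Take $\lambda=\eta/x_0\le1/2$. Then $\lambda n_v\ge\eta/(2\delta)=\eta^3h/8$. Using (10) and $8e^{3/2}<36$,
$$\sum_{x=1}^{n_v}\lambda_x^2D(x)>\kappa\ln\frac{\eta^3h}{36}-x_0\lambda=2(b+\eta)\ln2-\eta>2b\ln2 .$$
This contradicts (9). ∎

## Appendix C: Proof of Lemma 3

Let $U$ be the set of unmarked workers. Split $B$ into maximal runs of consecutive workers. Let $\mathcal A$ be the set of $U$-active workers $v$ with $\gamma n_v\ge1$. Each of them marks itself, so $\mathcal A\subseteq B$.

Suppose that $v<v'$ belong to $\mathcal A$ and lie in the same run. We claim that $n_v\le n_{v'}/2$. Let $u^*$ be the last element of $U$ before this run. Both $T_v$ and $T_{v'}$ are intervals that end in the run and meet $U$, so both contain $u^*$. Intersecting subtrees are nested. Hence $T_v\subseteq T_c$ for some child $c$ of $v'$.

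Since $v'$ is active and is not in $U$, the subtree of another child of $v'$ meets $U$. That child precedes $c$, because $T_c$ contains the last element of $U\cap T_{v'}$. Thus $c$ is not the first child. The first child has the largest subtree, so $n_v\le n_c\le n_{v'}/2$, as claimed.

Every $v\in\mathcal A$ marks at least $\gamma n_v/2$ workers of its run. By the claim, the sizes $n_v$ in a run of length $k$ therefore sum to at most $4k/\gamma$. It follows that $\sum_{v\in\mathcal A}n_v\le4|B|/\gamma$.

Subtree sizes strictly increase toward the server, so any path to the server contains fewer than $1/\gamma$ workers with $n_v<1/\gamma$. The merge depths of the elements of $U$ thus sum to at most
$$\frac{4|B|}\gamma+\frac{|U|}\gamma\le\frac{4n}\gamma=\eta nh .$$
At most $\eta n$ of these depths exceed $h$. Deleting the corresponding workers leaves a set that is admissible in (3). Hence $|U|\le N(h)+\eta n$. ∎

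## Appendix D: Proof of Lemma 4

Let $\alpha$ and $z$ be the first and final elements of the cyclic window $W$.

*Fine workers.* Suppose a fine worker $u$ has a single input, and that it comes from a child. That child's subtree contains the last element of $U\cap T_u$, so the child is also fine and $u$ forwards. Thus every fine worker that rounds is $U$-active.

Consider those fine rounding workers $u\in T_v$ with $U\cap T_u\subseteq W$. They have $\mu_u=|W\cap T_u|$. Each element of $W\cap T_v$ is counted at most $h$ times, so these values sum to at most $h\mu_v$.

For any other fine worker, $U\cap T_u$ contains an element outside $W$ followed by one inside $W$. It therefore contains $\alpha$. At most $h$ active workers lie on the path from $\alpha$ to the server, so they contribute at most another $h\mu_v$. Hence the fine steps satisfy $\sum\Delta_u^2\le2\eta\mu_v$.

*Coarse workers.* If $u$ is coarse, then $U\cap T_u$ contains an element of $W$ followed by one outside $W$. It therefore contains $z$. The elements of $U$ that come after $z$ and lie outside $W$ form a run beginning immediately after $z$. A worker on the path from $z$ to the server is coarse exactly when the last element of $U\cap T_u$ lies in this run. That last element only moves forward as $u$ ascends. Consequently, the coarse workers form one segment of this path, and none of their subtrees contains an element of $W$ after $z$.

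Let $u'$ and $u$ be successive coarse workers that round, with $u$ above $u'$. The child $c$ of $u$ in the direction of $z$ is coarse, so $u$ must have a second input. This input comes from a child visited before $c$. Hence the first child $c_1$ differs from $c$, and
$$m_u\ge m_{c_1}+m_c\ge2m_{u'} .$$
The coarse rounding workers in $T_v$ with $m_u<\ell$ therefore have $\sum\mu_u\le2\mu_v$.

If $m_{u'}\ge\ell$, then $T_u$ contains $z$ and at least $\ell$ immediately preceding elements of $U$. It thus contains all of $W$, and no higher worker has a second input. So at most two coarse rounding workers have $m_u\ge\ell$, and those in $T_v$ contribute at most $2\mu_v$. Hence the coarse steps satisfy $\sum\Delta_u^2\le4\eta\mu_v$. Adding the two bounds proves the lemma. ∎
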